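# The Number of Sinusoids Needed for Structural Controllability of Averaged Switched Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much a duty cycle must vary for the averaged model of a switched linear continuous-time system to be controllable. Zhang, Xia and Li gave a structurally controllable system for which every constant duty cycle fails. We determine, up to an absolute constant factor, how far their example can be pushed. For a structurally controllable system with $n$ states, $N\ge 2$ modes and independent generic weights, a duty cycle containing at most $(N-1)\log_N n$ sinusoids suffices. Whenever $n>N$, there is such a system that needs at least $\frac1{25}(N-1)\log_N n$. For an individual pattern, a branching number of its generalized cacti determines the required number within a logarithmic factor. Genericity is essential: over all controllable two-mode systems with fixed weights and a common input, the worst case is exactly $\lfloor (n+1)/3\rfloor$.

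## I. Introduction

A switched system can be controllable although none of its modes is [1]. In many devices the modes alternate rapidly, and the designer chooses only the duty cycle, that is, the fraction of time spent in each mode. The device is then described by an averaged model whose matrices are convex combinations of those of the modes [2]. One would like to know which duty cycles keep this model controllable.

When only zero patterns are known, the relevant notion is structural controllability, due to Lin [3]. Liu, Lin and Chen [4] stated a graph criterion for it in the switched case and argued sufficiency through constant combinations of the modes. Zhang, Xia and Li [5] found a gap in that argument: they gave a three-state system that meets the criterion while all its constant combinations are uncontrollable. They then proved the criterion by another route, based on generalized cacti.

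Their example does not tell us how badly averaging fails, since one sinusoid in the duty cycle repairs it. Related questions have been studied for nonlinear systems. Constant inputs do not identify generic bilinear systems [6], whereas generic smooth inputs are universal for observing analytic systems [7]. The rank test of Silverman and Meadows [8] leads by interpolation to a sufficient number of sinusoids that is linear in $n$. Linear counts of spectral lines are also familiar from adaptive control [9]. For the present question we know of no earlier lower bound beyond the example in [5], and of no sublinear upper bound.

In this paper we show that, for structurally controllable systems with $2\le N<n$, the worst-case number of sinusoids is $\Theta(N\log n/\log N)$. The lower bound is attained by generalized stems and holds for all their weights. The upper bound holds for almost all weights, and one duty cycle serves all patterns of a given size. We also show that special weights can require exponentially more sinusoids than generic weights on the same pattern, and we find the exact worst case for two modes.

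Two ingredients have clear precedents. Lemma 5 is a high-frequency averaging argument of a classical kind [10]. The descent to a lightest branch in Proposition 2 is the idea behind the logarithmic bound on Ershov–Strahler numbers [11], and it is close to the isolation of a word by few positions in [12].

Section II sets up the problem. Section III proves the bounds, first for structured systems and then for fixed weights. Section IV concludes.

**Notations:** We write $[N]=\{1,\dots,N\}$ and $\iota=\sqrt{-1}$. The all-ones vector is $\mathbf 1$, and $e_v$ is the unit vector indexed by $v$. For a square matrix $M$ and a subspace $\mathbf V$, let $\Gamma_M\mathbf V=\sum_{r\ge0}M^r\mathbf V$. "Almost all" refers to Lebesgue measure. Put
$$h(1,n)=0,\qquad h(d,n)=\lfloor (d-1)\log_d n\rfloor\quad(d\ge2).$$
Since $(d-1)/\ln d$ is increasing, $h$ is nondecreasing in $d$.

## II. Preliminaries and Motivations

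### A. Controllability of switched and averaged systems

Consider
$$\dot x=A_{\sigma(t)}x+B_{\sigma(t)}u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad \sigma(t)\in[N],\tag{1}$$
with $N\ge2$. The model of [5], where each mode has its own inputs, is obtained by padding the $B_i$ with zero columns. System (1) is controllable if and only if no proper subspace contains every $\operatorname{Im}B_i$ and is invariant under every $A_i$ [1].

For $c\in\mathbb C^N$, put $A(c)=\sum_i c_iA_i$ and $B(c)=\sum_i c_iB_i$. A *$k$-tone signal* is a function
$$\mu(t)=a_0+\sum_{j=1}^k\big(a_j\cos\omega_jt+b_j\sin\omega_jt\big),\tag{2}$$
with $a_j,b_j\in\mathbb R^N$ and $\omega_j\in\mathbb R$. It is *normalized* if $\mathbf 1^{\top}a_0=1$ and $\mathbf 1^{\top}a_j=\mathbf 1^{\top}b_j=0$ for $j\ge1$. It is a *duty cycle* if, in addition, all its components are positive at all times. The parameters of normalized signals form an affine space, and those of duty cycles contain a nonempty open subset of it. In proofs we also use *complex* signals, for which $a_j,b_j\in\mathbb C^N$.

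The *averaged system* is
$$\Sigma_\mu:\qquad \dot x=A(\mu(t))x+B(\mu(t))u.$$

**Lemma 1** ([8]). Let $F(t)$, of size $n\times n$, and $G(t)$ be analytic on $\mathbb R$. Put $G_0=G$ and $G_{r+1}=\dot G_r-FG_r$. The following are equivalent:

- (a) $\dot x=Fx+Gu$ is controllable on some, and then on every, nontrivial interval.
- (b) No nonzero row solution of $\dot p=-pF$ satisfies $pG\equiv0$.
- (c) $\mathcal C(t)=[G_0(t),\dots,G_{n-1}(t)]$ has rank $n$ for some $t$.

The proof rests on the identity $(pG)^{(r)}=pG_r$ and is the same for real and complex matrices. If $G$ is constant with image $\mathbf V$, we speak of controllability of $(F,\mathbf V)$.

A *pattern* declares each entry of the $A_i$ and $B_i$ to be zero or free. A *realization* assigns real weights to the free entries independently. A pattern is *structurally controllable* if (1) is controllable for some realization.

**Lemma 2.** Suppose $\Sigma_\mu$ is controllable for given real matrices $(A_i,B_i)$ and some complex normalized $k$-tone signal. Then, for these matrices, $\operatorname{rank}\mathcal C(0)=n$ for almost all $k$-tone duty cycles. If the matrices realize a pattern, the same holds for almost all pairs of a realization and a $k$-tone duty cycle.

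**Proof:** Time shifts preserve the class of complex normalized $k$-tone signals. We may therefore assume that an $n\times n$ minor of $\mathcal C(0)$ is nonzero. This minor is a polynomial in the weights and the free parameters of a normalized signal. Being nonzero at a complex point, it is nonzero at almost all real points. Both claims follow, the first by holding the weights fixed. $\square$

**Definition 1.** The *tone number* $\kappa$ of a pattern is the least $k$ such that $\Sigma_\mu$ is controllable for some realization and some $k$-tone duty cycle.

### B. Graph-theoretic preliminaries

The colored union graph has a set $X$ of $n$ state vertices and a set $U$ of $m$ input vertices. Each free entry of $[A_i,B_i]$ in row $x$ and column $v$ gives an edge of color $i$ with tail $v$ and head $x$. Edges are *S-disjoint* if no two have the same head and no two have both the same tail and the same color.

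**Lemma 3** ([4], [5, Theorem 2]). A pattern is structurally controllable if and only if every state vertex is reachable from $U$ and there are $n$ S-disjoint edges.

Splitting each input vertex into one copy per color gives the setting of [5] and affects neither side of this equivalence. In that setting, $n$ S-disjoint edges on input-reachable states form a *generalized cactus configuration*. Its components are trees rooted at inputs (generalized stems) and cycles with trees growing out of them (generalized buds).

**Definition 2.** The *branching number* $\Delta$ of a structurally controllable pattern is the least $d$ for which there are $n$ S-disjoint edges with at most $d$ of them leaving any one vertex.

Clearly $1\le\Delta\le N$. One maximum flow computation decides whether $\Delta\le d$. Give capacity $d$ to each tail, and capacity one to each tail–color pair and to each head.

We also need a classical fact about time-invariant systems.

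**Lemma 4** ([13, Lemma 14.1]). If every state of a structured pair $(A,B)$ is reachable from an input, then almost all realizations satisfy $\operatorname{rank}[\lambda I-A,B]=n$ for all complex $\lambda\ne0$.

### C. Motivations

**Example 1.** The averaged form of the counterexample in [5, Example 2] is
$$\dot x_1=\mu_1\beta u,\qquad \dot x_2=\mu_1\alpha x_1,\qquad \dot x_3=\mu_2\alpha' x_1,$$
with nonzero weights $\alpha,\alpha',\beta$. By Lemma 1(b), it is controllable exactly when the functions $\mu_1$ and $\mu_2$ are linearly independent. Constant duty cycles fail, while $\mu_1=\frac12+\frac14\cos t$ succeeds. Hence $\kappa=1$.

This example might suggest that it is enough to make $\mu_1,\dots,\mu_N$ linearly independent, which takes about $N/2$ tones regardless of $n$. We shall see that, even for two modes, no bounded number of tones suffices.

## III. Main Results

The first two subsections prepare the upper bound. We associate a chain of subspaces with a sequence of tones, and then show that on a generalized cactus the chain fills the space quickly. The remaining subsections give the theorems.

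### A. Fast sinusoids and nested Krylov subspaces

On $\mathbb R^{X\cup U}$ define
$$\hat A_i=\begin{bmatrix}A_i&B_i\\0&0\end{bmatrix},\qquad \hat A(c)=\sum_i c_i\hat A_i,\qquad \mathbf V_0=\operatorname{span}\{e_v:v\in U\}.$$
A solution $(p,q)$ of the adjoint equation for $\hat A(\mu)$ satisfies $\dot p=-pA(\mu)$ and $\dot q=-pB(\mu)$. It annihilates $\mathbf V_0$ exactly when $q\equiv0$. By Lemma 1(b), $\Sigma_\mu$ is therefore controllable if and only if $(\hat A(\mu),\mathbf V_0)$ is.

**Lemma 5.** Let $F(t)$ be analytic and let $M$ be constant. If $(F,\Gamma_M\mathbf V)$ is controllable, then so is $(F+\iota\omega e^{\iota\omega t}M,\mathbf V)$ for all sufficiently large real $\omega$.

**Proof:** Suppose not. Along a sequence $\omega\to\infty$ there are then nonzero solutions of
$$\dot p_\omega=-p_\omega(F+\iota\omega zM),\qquad z=e^{\iota\omega t},$$
that annihilate $\mathbf V$. Put $q_\omega=p_\omega e^{zM}$, scaled so that $\|q_\omega(0)\|=1$. Then
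$$\dot q_\omega=-q_\omega e^{-zM}F(t)e^{zM}=-q_\omega\Big(F(t)+\sum_{r\ge1}z^rF_r(t)\Big).$$
Here the $F_r$ are continuous and independent of $\omega$, and the series converges uniformly for $t\in[0,1]$ and $|z|=1$.

The $q_\omega$ are uniformly bounded and uniformly Lipschitz on $[0,1]$, so a subsequence converges uniformly to some $q$ with $\|q(0)\|=1$. Applying the Riemann–Lebesgue lemma termwise in the integral equation gives $\dot q=-qF$.

For $\xi\in\mathbf V$ we have
$$0=p_\omega\xi=\sum_{r\ge0}\frac{(-z)^r}{r!}\,q_\omega M^r\xi .$$
Fix $s\ge0$, multiply by $z^{-s}$, integrate over $[0,\tau]$ and pass to the limit. This gives $\int_0^\tau q(t)M^s\xi\,dt=0$ for every $\tau\in[0,1]$. Thus $q$ annihilates $\Gamma_M\mathbf V$ on $[0,1]$, and by analyticity on $\mathbb R$. This contradicts the hypothesis. $\square$

Given $c^1,\dots,c^K\in\mathbb R^N$, define for $j\in[K]$
$$\mathbf V_j'=\begin{cases}\mathbf V_{j-1},&j<N,\\ \mathbf V_{j-1}+\sum_{i=1}^N\hat A_i\mathbf V_{j-N+1},&j\ge N,\end{cases}\qquad \mathbf V_j=\Gamma_{\hat A(c^j)}\mathbf V_j'.\tag{3}$$
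Call the sequence $c^1,\dots,c^K$ *admissible* if

- $\mathbf 1^\top c^j=0$ for $j<K$, and $\mathbf 1^\top c^K=1$;
- every square submatrix of $[c^1,\dots,c^K]$ of order at most $N-1$ is nonsingular.

Admissible sequences of every length exist, because the first condition leaves any $N-1$ coordinates of each vector free.

Normalization confines tones to the directions with coordinate sum zero. The extra term for $j\ge N$ in (3) recovers the missing direction, and the next proof shows that it costs no tone.

**Proposition 1.** If $\mathbf V_K=\mathbb R^{X\cup U}$ for an admissible sequence, then $\Sigma_\mu$ is controllable for some complex normalized $(K-1)$-tone signal.

**Proof:** We first show that, for every complex normalized $\mu$ and every $j\in[K]$,
$$(\hat A(\mu),\mathbf V_j')\text{ controllable}\ \Longrightarrow\ (\hat A(\mu),\mathbf V_{j-1})\text{ controllable}.\tag{4}$$
Only $j\ge N$ needs an argument. Let $p$ solve $\dot p=-p\hat A(\mu)$ and annihilate $\mathbf V_{j-1}$, and let $\xi\in\mathbf V_{j-N+1}$. For $j-N+1\le l\le j-1$ we have $\hat A(c^l)\xi\in\mathbf V_l\subseteq\mathbf V_{j-1}$. These $N-1$ vectors $c^l$ span the hyperplane $\mathbf 1^\top c=0$, whose complexification contains $\mu(t)-e_i$. Hence
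$$p\hat A_i\xi=p\hat A(\mu)\xi=-\tfrac{d}{dt}(p\xi)=0\qquad(i\in[N]).$$
So $p$ annihilates $\mathbf V_j'$, which proves (4).

Start with the constant signal $\mu=c^K$. By hypothesis and Kalman's criterion, $(\hat A(\mu),\mathbf V_K')$ is controllable. By (4), so is $(\hat A(\mu),\mathbf V_{K-1})$.

Now suppose $(\hat A(\mu),\mathbf V_j)$ is controllable, with $1\le j<K$. Add the tone $\iota\omega e^{\iota\omega t}c^j$ to $\mu$. The new signal is normalized. For large $\omega$, Lemma 5 shows that it makes $(\hat A(\mu),\mathbf V_j')$ controllable, and (4) gives the same for $(\hat A(\mu),\mathbf V_{j-1})$. After $K-1$ such steps we reach $\mathbf V_0$. $\square$

### B. Nested Krylov subspaces of a generalized cactus

**Proposition 2.** Consider a structurally controllable pattern with branching number $\Delta$, and an admissible sequence of length $K=h(\Delta,n)+1$. Then $\mathbf V_K=\mathbb R^{X\cup U}$ for some realization.

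**Proof:** The proof has two steps. We first let the weights tend to those of a cactus configuration, and then show that the limiting chain fills the space.

*Step 1.* Fix a set $E$ of $n$ S-disjoint edges with at most $\Delta$ leaving any vertex. Let $\hat A_i^0$ be the matrices obtained by giving weight $1$ to the edges of $E$ and weight $0$ to all others.

All entries of $c^1$ are nonzero, so the linear map from the weights to $(A(c^1),B(c^1))$ is onto the realizations of the uncolored union pattern. By Lemmas 3 and 4, for almost all weights this pair has no nonzero uncontrollable eigenvalue. Now $\mathbf V_1$ is the direct sum of $\mathbf V_0$ and the controllable subspace of this pair. For such weights, $\hat A(c^1)$ thus induces a nilpotent map on the quotient by $\mathbf V_1$, which has dimension at most $n$. Hence $\operatorname{Im}\hat A(c^1)^n\subseteq\mathbf V_1$.

Choose a sequence of such realizations with $\hat A_i\to\hat A_i^0$. Grassmannians are compact, so along a subsequence each $\mathbf V_j$ has constant dimension and converges to a subspace $\mathbf W_j$ of that dimension. The following inclusions pass to the limit:
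$$\mathbf V_0+\operatorname{Im}\hat A^0(c^1)^n\subseteq\mathbf W_1\subseteq\dots\subseteq\mathbf W_K,\tag{5}$$
$$\hat A^0(c^j)\mathbf W_j\subseteq\mathbf W_j\qquad(1\le j\le K),\tag{6}$$
$$\hat A_i^0\mathbf W_j\subseteq\mathbf W_{j+N-1}\qquad(1\le j\le K-N+1).\tag{7}$$
It suffices to prove that $\mathbf W_K$ is the whole space.

*Step 2.* Suppose that $Z=\{x\in X:e_x\notin\mathbf W_K\}$ is nonempty. Each state $x$ is the head of exactly one edge of $E$. Denote the tail of that edge by $f(x)$ and its color by $\gamma(x)$, and call $x$ a child of $f(x)$. Then
$$(\hat A^0(c)\xi)_x=c_{\gamma(x)}\,\xi_{f(x)}\qquad(x\in X),\tag{8}$$
and the input coordinates of $\hat A^0(c)\xi$ vanish.

For a vertex $v$ and $s\ge0$, let $w_s(v)$ be the number of $x\in Z$ for which $f^s(x)$ is defined and equals $v$. For $s\ge1$, $w_s(v)$ is the sum of $w_{s-1}(y)$ over the children $y$ of $v$. Say that $(v,s)$ is *isolated at stage $j$* if there is $\xi\in\mathbf W_j$ such that $v$ is the only vertex with both $\xi_v\neq0$ and $w_s(v)>0$.

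We claim that some pair $(v,\ell)$ is isolated at stage 1. Iterate $f$ from a vertex $x\in Z$.

- If an input $v$ is reached after $\ell$ steps, take $\xi=e_v$.
- Otherwise let $\ell=n+1$ and $v=f^\ell(x)$. Every vertex with $w_\ell>0$, including $v$, lies on a cycle of $E$. Take $\xi=\hat A^0(c^1)^ne_{f^n(v)}$, which belongs to $\mathbf W_1$ by (5). By (8), its support is $\{y:f^n(y)=f^n(v)\}$. Since $f$ permutes the cycle vertices, $v$ is the only cycle vertex in this support.

Starting from $v_\ell=v$, define $v_{\ell-1},\dots,v_0$ as follows. Let $d_s\ge1$ be the number of children $y$ of $v_s$ with $w_{s-1}(y)>0$. Among these, let $v_{s-1}$ minimize $w_{s-1}$. Then $w_{s-1}(v_{s-1})\le w_s(v_s)/d_s$, so $\prod_s d_s\le n$. If $\Delta\ge2$, then $d_s\le\Delta$ gives $d_s-1\le(\Delta-1)\log_\Delta d_s$. If $\Delta=1$, every $d_s$ equals 1. In both cases
$$\sum_{s=1}^{\ell}(d_s-1)\le h(\Delta,n)=K-1.\tag{9}$$

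Suppose $\xi$ isolates $(v_s,s)$ at stage $j$, where $s\ge1$ and $j+d_s-1\le K$. By S-disjointness, the edges to the $d_s$ children just considered have distinct colors. Choose $c\in\mathbb R^N$ equal to 1 on the color $\gamma(v_{s-1})$ and to 0 on the other $d_s-1$ of these colors.

- If $d_s<N$, admissibility lets us take $c$ in the span of $c^j,\dots,c^{j+d_s-1}$. Then $\hat A^0(c)\xi\in\mathbf W_{j+d_s-1}$ by (5) and (6).
- If $d_s=N$, the same inclusion follows from (7).

Every state $y$ with $w_{s-1}(y)>0$ has $w_s(f(y))>0$. By (8), the coordinate of $\hat A^0(c)\xi$ at such a state is nonzero exactly when $y=v_{s-1}$. So $(v_{s-1},s-1)$ is isolated at stage $j+d_s-1$.

By (9), we can repeat this until $(v_0,0)$ is isolated at a stage at most $K$. Thus some vector of $\mathbf W_K$ has support meeting $Z$ exactly in $v_0$. All unit vectors indexed outside $Z$ lie in $\mathbf W_K$, so $e_{v_0}\in\mathbf W_K$. This contradicts $v_0\in Z$. $\square$

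### C. Bounds for structured systems

**Theorem 1.** Every structurally controllable pattern satisfies
$$\frac{\Delta-1}{2}\le\kappa\le h(\Delta,n).$$
For each $k\ge h(\Delta,n)$, the system $\Sigma_\mu$ is controllable for almost all pairs of a realization and a $k$-tone duty cycle.

**Proof:** The upper bound and the last assertion follow from Propositions 1 and 2 and Lemma 2, adding tones of zero amplitude if necessary.

For the lower bound, let $\Sigma_\mu$ be controllable for a signal (2), normalized or not. Place side by side the $2k+1$ matrices $[A(c),B(c)]$ with $c=a_0,a_1,b_1,\dots,a_k,b_k$. The result has rank $n$, since otherwise a constant $p$ would violate Lemma 1(b).

Choose $n$ independent columns. Each belongs to a vertex $v$ and is a combination of the $v$-columns of the matrices $[A_i,B_i]$. No vertex occurs more than $2k+1$ times. Expanding the determinant multilinearly yields a nonsingular matrix made of columns of the $[A_i,B_i]$, with the same vertex multiplicities. A nonzero term of its determinant gives $n$ S-disjoint edges, at most $2k+1$ of which leave any vertex. Hence $\Delta\le2k+1$. $\square$

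**Remark 1.** There are finitely many patterns with given $n$, $m$ and $N$. By Fubini's theorem, almost every $h(N,n)$-tone duty cycle makes $\Sigma_\mu$ controllable for almost all realizations of every structurally controllable pattern of that size. The duty cycle can thus be chosen without knowing the graph. For two modes, $\lfloor\log_2n\rfloor$ tones suffice.

We next show that the logarithm is necessary. For $2\le d\le N$ and $L\ge1$, let $\mathcal T(d,L)$ have one state $x_w$ for each word $w$ over $[d]$ of length at most $L$. There is a single input, joined to $x_\emptyset$ by an edge of color 1. For $|w|<L$ and $i\in[d]$, there is an edge of color $i$ from $x_w$ to $x_{wi}$. This is a generalized stem with
$$n_L=1+d+\dots+d^L$$
states. Example 1 is $\mathcal T(2,1)$.

**Theorem 2.** Let $2\le d\le N$ and $n>d$. There is a structurally controllable single-input pattern with $n$ states, $N$ modes and $\Delta=d$ that has the following property. If $\Sigma_\mu$ is controllable for some realization and some $k$-tone signal, normalized or not, then
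$$k\ge\tfrac1{25}(d-1)\log_dn.$$
Consequently, for $2\le N<n$, the largest tone number of a structurally controllable pattern lies between $\frac1{25}(N-1)\log_Nn$ and $(N-1)\log_Nn$.

**Proof:** Let $L\ge1$ be the largest integer with $n_L\le n$. Attach to one leaf of $\mathcal T(d,L)$ an outgoing path of color 1 with $n-n_L$ new states. The result is a generalized stem with $\Delta=d$, and it is structurally controllable by Lemma 3.

Fix a realization and a $k$-tone signal for which $\Sigma_\mu$ is controllable. The adjoint solutions that vanish on the attached path form a complex vector space of dimension $n_L$. They satisfy
$$\dot p_w=0\quad(|w|=L),\qquad \dot p_w=-\sum_{i=1}^d\alpha_{wi}\,\mu_i(t)\,p_{wi}\quad(|w|<L),\tag{10}$$
where $\alpha_{wi}$ is the weight of the edge entering $x_{wi}$.

Let $\mathbf P_r$ be the span of the monomials of degree at most $r$ in the $2k+1$ functions $t,e^{\pm\iota\omega_1t},\dots,e^{\pm\iota\omega_kt}$. If $g\in\mathbf P_r$, then every primitive of $\mu_ig$ lies in $\mathbf P_{r+1}$. Indeed, $\mu_ig$ is a combination of terms $t^be^{\iota\nu t}$, where $b\le r$ and $\nu$ is a sum of at most $r+1-b$ of the numbers $\pm\omega_j$. For $\nu\neq0$, a primitive is a combination of $1$ and the functions $t^{b'}e^{\iota\nu t}$ with $b'\le b$. For $\nu=0$, it is a combination of $1$ and $t^{b+1}$.

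Induction from the leaves in (10) gives $p_\emptyset\in\mathbf P_L$. The function $pB(\mu)$ is a multiple of $\mu_1p_\emptyset$, so by Lemma 1(b) the map $p\mapsto p_\emptyset$ is injective. With $s=2k+1$, we obtain
$$d^L\le n_L\le\dim\mathbf P_L\le\binom{L+s}{L}.\tag{11}$$

The binomial theorem gives $\binom{L+s}{L}y^L(1-y)^s\le1$ for $0<y<1$. Taking $y=2/(d+1)$ and using (11),
$$\Big(\frac43\Big)^L\le\Big(\frac{2d}{d+1}\Big)^L\le\Big(1+\frac2{d-1}\Big)^s\le e^{2s/(d-1)}.$$
Since $\ln(4/3)>2/7$, we get $(d-1)L\le14k+7$.

The proof of Theorem 1 gives $d-1\le2k$, and in particular $k\ge1$. Finally, $n<n_{L+1}<d^{L+2}$, so
$$(d-1)\log_dn\le(d-1)(L+2)\le18k+7\le25k.$$
The last statement follows by taking $d=N$ and applying Theorem 1. $\square$

**Remark 2.** The lower bound of Theorem 1 is also attained. For the star $\mathcal T(N,1)$ with nonzero weights, $\Sigma_\mu$ is controllable exactly when $\mu_1,\dots,\mu_N$ are linearly independent. Hence $\kappa=\lceil(N-1)/2\rceil$.

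Periodic duty cycles need no extra tones beyond the bound of Theorem 1, but their spectrum may have to be wide.

**Corollary 1.** Fix $\omega_0>0$.

1. For every structurally controllable pattern, some duty cycle with $h(\Delta,n)$ tones, all in $\{\omega_0,2\omega_0,\dots,n^2\omega_0\}$, makes $\Sigma_\mu$ controllable for almost all realizations.
2. For $\mathcal T(2,L)$, controllability with all frequencies in $\{\omega_0,\dots,H\omega_0\}$ requires $(L+1)(2HL+1)\ge n$. Thus $H=\Omega(n/\log^2n)$, however many tones are used.

**Proof:** Each entry of $G_r(0)$ has degree at most $r$ in the frequencies. The nonzero minor from Theorem 1 therefore has degree less than $n^2$ in them. At some point of the grid $\{\omega_0,\dots,n^2\omega_0\}^{h(\Delta,n)}$, it remains a nonzero polynomial in the other parameters. This proves the first claim.

For the second, $\mathbf P_L$ lies in the span of the functions $t^be^{\iota l\omega_0t}$ with $0\le b\le L$ and $|l|\le HL$. Now apply (11). $\square$

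### D. Bounds for systems with fixed weights

Theorem 1 concerns almost all weights. It does not extend to all weights for which the switched system is controllable.

**Theorem 3.** Let (1) be controllable, with arbitrary fixed real matrices.

- (a) Some duty cycle with $\lfloor n/2\rfloor$ tones makes $\Sigma_\mu$ controllable. If $N\ge n$, there is a controllable system for which fewer tones do not suffice.
- (b) If $N=2$, some duty cycle with $\lfloor(n+1)/3\rfloor$ tones makes $\Sigma_\mu$ controllable. For every $n\ge2$, there is a controllable two-mode system with one common input and entries in $\{0,1\}$ for which fewer tones do not suffice.

**Proof:** *Upper bounds.* By (3), $\mathbf V_{1+r(N-1)}$ contains the image of $\mathbf V_0$ under every product of at most $r$ matrices $\hat A_i$. For $r=n$, controllability of (1) makes this the whole space. Proposition 1 and Lemma 2 then give a normalized signal, possibly with many tones, for which $\mathcal C(0)$ has rank $n$.

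For normalized signals, $\mathcal C(0)$ depends polynomially on the numbers
$$\mu_i^{(r)}(0),\qquad i\in[N-1],\quad 0\le r\le n-1.\tag{12}$$
So one of its $n\times n$ minors is a nonzero polynomial $Q$ in these numbers. It suffices to show that $Q$ is not identically zero as a polynomial in the parameters of normalized $k$-tone signals.

For (a), take $k=\lfloor n/2\rfloor$ and distinct positive frequencies. The functions $1,\cos\omega_jt,\sin\omega_jt$ span the solutions of a linear differential equation of order $2k+1\ge n$. The numbers (12) can therefore be prescribed arbitrarily.

For (b), take $k=\lfloor(n+1)/3\rfloor$, so that $3k+1\ge n$. After an invertible complex linear change of amplitudes,
$$\mu_1(t)=\alpha_0+\sum_{j=1}^k\big(\alpha_je^{\iota\omega_jt}+\beta_je^{-\iota\omega_jt}\big).$$
Consider the polynomial map from $(\alpha,\beta,\omega)\in\mathbb C^{3k+1}$ to $(\mu_1^{(r)}(0))_{r=0}^{3k}$. At a point with $\alpha_j=1$, $\beta_j=0$ and distinct positive $\omega_j$, its Jacobian determinant is the Wronskian at $0$ of
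$$1,\qquad e^{\iota\omega_jt},\qquad e^{-\iota\omega_jt},\qquad \iota te^{\iota\omega_jt}\qquad(j\in[k]).$$
These functions form a basis of solutions of a constant-coefficient equation of order $3k+1$, so the Wronskian is nonzero. The image of the map thus contains an open set, on which $Q$ cannot vanish identically.

*Lower bounds.* For (a), take all $A_i=0$, with $B_i=e_i$ for $i\le n$ and $B_i=0$ otherwise. Controllability of $\Sigma_\mu$ requires $\mu_1,\dots,\mu_n$ to be linearly independent. Hence $2k+1\ge n$.

For (b), put $k=\lfloor(n+1)/3\rfloor-1$, so that $n\ge3k+2$. First let $n=3k+2$. Write $x_0=u$ and consider
$$\dot x_j=x_{j-1}\quad(1\le j\le2k+1),\qquad \dot y_l=\begin{cases}x_{2l},&\sigma=1,\\0,&\sigma=2\end{cases}\quad(0\le l\le k).\tag{13}$$
The second mode generates all the $x$-directions. The differences $B_1-B_2$ and $A_1-A_2$ then give all the $y$-directions. So (13) is controllable.

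Let $\mu$ be any normalized $k$-tone signal. The averaged system is $\dot x_j=x_{j-1}$, $\dot y_l=\mu_1x_{2l}$. Define constants $\rho_j$ by
$$\sum_{j=0}^{2k+1}\rho_j\lambda^{2k+1-j}=\lambda\prod_{l=1}^k(\lambda^2+\omega_l^2).$$
Then $\rho_0=1$, and $\rho_j=0$ for odd $j$. Put
$$p_1=-\mu_1,\qquad p_{j+1}=-\dot p_j-\rho_j\mu_1\quad(1\le j\le2k+1).\tag{14}$$
With $D=d/dt$, this recursion gives
$$p_{2k+2}=-\sum_{j=0}^{2k+1}\rho_j(-D)^{2k+1-j}\mu_1=D\prod_{l=1}^k(D^2+\omega_l^2)\,\mu_1=0.$$

Let $p$ be the row vector with entry $p_j$ at $x_j$ and constant entry $\rho_{2l}$ at $y_l$. By (14) and $p_{2k+2}=0$, it solves the adjoint equation. It is nonzero because $\rho_0=1$, and $pB(\mu)=p_1+\mu_1=0$. Hence $\Sigma_\mu$ is uncontrollable.

If $n>3k+2$, lengthen the $x$-chain and extend $p$ by zeros. $\square$

**Example 2.** Take $k=333$ in (13), so that $n=1001$. By Theorem 3, this system needs exactly $334$ tones. Its pattern is structurally controllable, so by Theorem 1 almost every perturbation of its nonzero weights needs at most $\lfloor\log_21001\rfloor=9$. The obstruction in (13) comes from the equal chain weights in the two modes, which leave the chain unaffected by the duty cycle.

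## IV. Conclusions

We have measured the failure of constant averaging discovered in [5]. For structurally controllable patterns with $2\le N<n$, restoring controllability of the averaged model takes $\Theta(N\log n/\log N)$ sinusoids in the worst case, and generalized stems attain this order. For controllable two-mode systems with fixed weights and a common input, the worst case is exactly $\lfloor(n+1)/3\rfloor$. The best constant in the structured bound remains open. So does the question of whether the same number of sinusoids recovers the full generic controllable dimension of a pattern that is not structurally controllable.
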